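\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\prob}{\mathrm{P}}
\newcommand{\expected}{\mathrm{E}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tO}{\widetilde{O}}

\title{Tight Bounds for Approximating Minimax\\ in Large Electorates with Short Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Minimax rule elects the candidate whose worst pairwise contest is the most favorable one. We ask what fraction of the optimal Minimax score can be guaranteed when each of $n$ voters can be asked once to rank at most $\ell$ of the $m$ candidates, and we are free to choose which ones. Let $x=n\ell^2/m^3$ and $\Lambda=\ln(2+\ell/\ln m)$, fix $\varepsilon>0$, and let $m$ be large. For $n\ge m^{1+\varepsilon}$ we show that the best ratio in expectation is $\Theta(\min\{1,(x/\Lambda)^{1/3}\})$. For $n\ge m^{2+\varepsilon}/\ell$ we show that the best ratio that can be guaranteed with probability $2/3$ is $\Theta(\min\{1,(x/\Lambda)^{1/2}\})$. The impossibility results cover adaptive algorithms, and they hold even if each voter also reports her top $\lfloor m/5\rfloor$ candidates. The cube root is attained by concentrating the ballots on one random shortlist. With independent uniformly random ballots, as proposed by Bentert and Skowron, the expected ratio for $n\ge m^{1+\varepsilon}$ is $O(x^{1/2})$, however the ballots are aggregated.
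\end{abstract}

\section{Introduction}

When there are many candidates, a voter can be expected to rank only a few of them. Bentert and Skowron~\cite{BS} studied how much is lost if each of $n$ voters ranks $\ell$ out of $m$ candidates. They measured the loss by the ratio between the score of the elected candidate and the score of the true winner. For the Minimax rule their two elicitation methods lie far apart. If voters report their top $\ell$ candidates, the best deterministic ratio is between $1/(m-\ell/2)$ and $1/(m-\ell)$, and more voters do not help. If voters rank independent random sets of $\ell$ candidates, the scores can be estimated accurately. However, the winner's score can be as low as $n/m$, so in the worst case their estimate calls for about $m^3\ln m/\ell^2$ voters. For pairwise comparisons and a thousand candidates, this is more than a billion.

We ask what can be guaranteed with fewer voters, and which ballots they should be given. We allow every way of choosing the ballots, including randomized and adaptive ones, and we look for the best approximation ratio as a function of $n$, $m$, and $\ell$. The answer depends on two quantities:
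\begin{align*}
x=\frac{n\ell^2}{m^3} \qquad\text{and}\qquad \Lambda=\ln\left(2+\frac{\ell}{\ln m}\right).
\end{align*}
The second one is a small correction: it is $\Theta(1)$ for $\ell=O(\ln m)$, and it is always $O(\ln m)$.

\subsection*{Our Contribution}

Fix $\varepsilon>0$. For sufficiently large $m$, all $2\le \ell\le m$, and all $n\ge m^{1+\varepsilon}$, we prove the following.
\begin{enumerate}
\item In \Cref{sec:expectation} we give an algorithm with expected ratio $\Omega(\min\{1,(x/\Lambda)^{1/3}\})$. It spends the ballots on a random shortlist, finds a candidate who looks strong, and elects either this candidate or one who beats it heavily. A non-adaptive variant loses a factor of only $O(\ln^{2/3}m)$.

\item In \Cref{sec:probability}, under the stronger assumption $n\ge m^{2+\varepsilon}/\ell$, we give an algorithm that achieves the ratio $\Omega(\min\{1,(x/\Lambda)^{1/2}\})$ with probability $2/3$.

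\item In \Cref{sec:upper} we show that both ratios are optimal up to constant factors. This remains true if each voter also reports her top $\lfloor m/5\rfloor$ candidates. We further show that no algorithm that uses independent uniformly random ballots has expected ratio better than $O(x^{1/2})$.
\end{enumerate}
For example, let $n=m^2$ voters compare one pair each. The optimal expected ratio is then $\Theta(m^{-1/3})$, whereas independent random pairs give $O(m^{-1/2})$ and deterministic algorithms for $2$-truncated ballots give $\Theta(m^{-1})$. Our bounds also show that, for $n\ge m^{1+\varepsilon}$, a constant expected ratio is attainable if and only if $n=\Omega(m^3\Lambda/\ell^2)$.

\subsection*{Related Work}

The closest work is that of Bentert and Skowron~\cite{BS}, from which we take the notion of approximation and the two baseline methods. Their impossibility results concern truncated ballots only. Ayadi, Ben Amor, and Lang~\cite{ABL} independently studied score ratios for truncated ballots. Both papers obtain their hard instances for Minimax from the cyclic profile, and so do we.

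Halpern, Hossain, and Tucker-Foltz~\cite{HHT} characterize the scoring rules that can be computed from rankings of small sets of candidates. Their queries return exact distributions, so in their model Minimax can be computed from pairs, and the number of voters plays no role. Dey and Bhattacharyya~\cite{DB} count the voters needed to predict the winner, also for Minimax, assuming complete rankings and a margin of victory. Service and Adams~\cite{SA} study the total communication needed to approximate voting rules, rather than a limit on each ballot.

Choosing comparisons adaptively is the subject of dueling bandits; see the survey by Bengs et al.~\cite{BBEH} and the recent work of Saad, Thuot, and Verzelen~\cite{STV} on identifying a Condorcet winner. The usual goal there is exact identification or a small additive error. Our guarantees are multiplicative, and our hard elections have no Condorcet winner. Our algorithms also depend on the comparisons coming from rankings.

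We use several known ideas. The triangle inequality for pairwise majorities is classical (see Fishburn~\cite{Fis}). Our isolated candidates resemble distance-based outliers~\cite{KN}. Testing ever fewer items ever more carefully, in order to avoid a union bound, is the idea behind median elimination~\cite{EMM}. Our way of packing comparisons into ballots adapts Lupanov's method for covering matrices by rectangles~\cite{Lup}. Change-of-measure arguments are standard in lower bounds for bandits~\cite{MT}.

\section{Preliminaries}

An election consists of a set $C$ of $m$ candidates and of $n$ voters, each with a strict ranking of $C$. Let $q(c,d)$ be the fraction of voters who prefer $c$ to $d$; in particular, $q(c,c)=0$. The (normalized) \emph{Minimax score} of $c$ and the optimal score are
\begin{align*}
s(c)=\min_{d\ne c}q(c,d) \qquad\text{and}\qquad \sigma=\max_{c\in C}s(c).
\end{align*}
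A \emph{ballot} is a set of at most $\ell$ candidates, where $2\le\ell\le m$.

\begin{definition}
An \emph{$\ell$-algorithm} repeatedly chooses a ballot and a voter who has not been asked before, and learns how this voter ranks the ballot. It may use randomness and all previous answers. Finally it returns a candidate $\out$. It has \emph{expected ratio} $\alpha$ if $\expected(s(\out))\ge\alpha\sigma$ in every election with $n$ voters and $m$ candidates. It has \emph{ratio $\alpha$ with probability $2/3$} if $\prob(s(\out)\ge\alpha\sigma)\ge 2/3$ in every such election.
\end{definition}

An algorithm is \emph{non-adaptive} if it assigns all ballots before seeing any answer. It uses \emph{uniform ballots} if each voter gets an independent uniformly random set of $\ell$ candidates.

Throughout the paper $\varepsilon\in(0,1)$ is fixed and $m$ is sufficiently large in terms of $\varepsilon$. Hidden constants depend only on $\varepsilon$, and $\tO$ also hides powers of $\ln m$. We write $\kappa=2+\ell/\ln m$, so that $\Lambda=\ln\kappa$, and we write $[P]$ for the indicator of a statement $P$. A \emph{random list} consists of independent uniformly random candidates. Repeated entries of a list are treated as different entries.

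We need two standard inequalities. If $X$ is a sum of independent indicators, then
\begin{align}\label{eq:chernoff}
\prob(X\le\nu/2)\le e^{-\nu/8}\ \text{ for }\nu\le\expected(X),\qquad
\prob(X\ge2\nu)\le e^{-\nu/3}\ \text{ for }\nu\ge\expected(X).
\end{align}
These bounds also hold for sampling without replacement~\cite[Theorem 4]{Hoe}. Next, consider a process with steps $\pm a_t$, where $a_t$ is determined by the past, the sign is a fresh fair coin, and $\sum_t a_t^2\le Q$ always holds. By the maximal form of the Azuma--Hoeffding inequality,
\begin{align}\label{eq:azuma}
\prob(\text{the process ever exceeds its initial value by at least }z)\le e^{-z^2/(2Q)},
\end{align}
and the same holds for downward deviations.

\section{Shortlist Approach}\label{sec:algorithms}

With too few voters to estimate all pairwise contests, we can still estimate the contests within a random shortlist. The difficulty is that a candidate may look strong only because its strongest opponents are missing. We first show that such a candidate is useful anyway.

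\subsection{Isolated Candidates}

For $0<r\le1$ let $B(c,r)=\{d\in C\colon q(c,d)<r\}$. This \emph{ball} consists of $c$ and of the candidates who beat $c$ heavily. We say that $c$ is \emph{$(r,h)$-isolated} if $|B(c,r)|\le m/h$. A Minimax winner $w$ has $B(w,\sigma)=\{w\}$, so it is $(\sigma,h)$-isolated for every $h\le m$.

\begin{lemma}\label{lem:ball}
For each $c\in C$ and $0<r\le1$ we have $\sum_{d\in B(c,r)}s(d)\ge r$. In particular, the average score of a candidate is at least $1/m$.
\end{lemma}
\begin{proof}
A voter who prefers $a$ to $d$ prefers $a$ to $b$ or $b$ to $d$. Hence $q(a,d)\le q(a,b)+q(b,d)$ for all $a,b,d\in C$. Let $c_0=c$, and choose $c_{i+1}\neq c_i$ with $q(c_i,c_{i+1})=s(c_i)$. Let $j$ be the first index such that $c_j$ lies outside $B(c,r)$ or has appeared before. Then $c_0,\ldots,c_{j-1}$ are distinct members of the ball. In the first case, $\sum_{i<j}s(c_i)\ge q(c,c_j)\ge r$. In the second case the sequence has closed a cycle. Each voter prefers her favorite candidate on this cycle to its successor, so the scores on the cycle sum to at least $1$.
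\end{proof}

\begin{example}
In the cyclic profile there are $m$ voters, and the $j$-th one ranks $c_j\succ c_{j+1}\succ\dots\succ c_{j-1}$, with indices taken modulo $m$. Each score is $1/m$ and each ball $B(c,k/m)$ has $k$ members, so \Cref{lem:ball} is tight.
\end{example}

Thus, the ball of an $(r,h)$-isolated candidate has average score at least $rh/m$, even if the candidate itself has score zero.

\subsection{Finding an Isolated Candidate}

Our algorithms ask the voters in a uniformly random order. In an \emph{$(r,\delta)$-test} of a pair $(c,d)$, the next $t=\lceil12\ln(1/\delta)/r\rceil$ voters get a ballot that contains $c$ and $d$. We declare $d$ \emph{close} to $c$ if fewer than $tr/2$ of them prefer $c$ to $d$; thus $c$ is always declared close to itself. The test \emph{errs} if it declares a candidate outside $B(c,r)$ close, or fails to declare a member of $B(c,r/4)$ close. Pairs that lie on a common ballot can be tested by the same voters.

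\begin{lemma}\label{lem:test}
Suppose that an algorithm never runs out of voters. Consider an $(r,\delta)$-test whose pair and parameters do not depend on the order of the voters. The algorithm may decide adaptively whether and when to run it. The probability that the test is run and errs is at most $\delta$. The same holds for any larger fixed $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:chernoff}, a uniformly random set of $t$ voters causes an error with probability at most $e^{-tr/12}\le\delta$. Given everything that happened before the test, the next $t$ voters have the same distribution as the last $t$ voters in the order. So the probability that the test is run and errs equals the probability that it is run and the last $t$ voters would cause an error. This is at most $\delta$.
\end{proof}

We regard all random lists as drawn in advance, and we apply \Cref{lem:test} conditionally on them. We never need different tests to be independent.

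\Cref{alg:search} describes the procedure \textsc{Search}. It tries decreasing radii $r$, and for each radius it repeatedly filters the shortlist. The procedure \textsc{Filter} tests the shortlist against a random list of opponents, and then retests only the pairs that were declared close.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
\Proc{\textsc{Filter}$(A,h,r,\delta)$}{
 $a\leftarrow\lceil3\ln(2/\delta)\rceil$, \ $D\leftarrow$ a fresh random list of length $ah$\;
 $D_c\leftarrow D$ for each $c\in A$\;
 \For{$j=1,2,\ldots$}{
  $\theta_j\leftarrow\kappa^{-4}2^{-j}$, \ $\delta_j\leftarrow\delta\theta_j2^{-j}/4$\;
  run an $(r,\delta_j)$-test of each pair $(c,d)$ with $c\in A$ and $d\in D_c$\;
  keep in each $D_c$ only the entries declared close to $c$\;
  delete from $A$ each $c$ with $|D_c|>\max\{4a,\theta_j|D|\}$\;
  \lIf{$\theta_j|D|\le4a$}{\Return $A$}
 }
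}
\Proc{\textsc{Search}$(A_0,h)$}{
 \For{$u=\lfloor\log_2h\rfloor,\ldots,1,0$}{
  $r\leftarrow2^u/h$, \ $i\leftarrow0$\;
  \While{$A_i\neq\emptyset$}{
   $i\leftarrow i+1$, \ $A_i\leftarrow\textsc{Filter}(A_{i-1},h,r,2^{-u}4^{-i}/16)$\;
   \lIf{$|A_i|>2^{-i}|A_0|$}{\Return $(c,r)$ for a uniformly random $c\in A_i$}
  }
 }
 \Return nothing\;
}
\caption{Finding an isolated candidate on a shortlist.}
\label{alg:search}
\end{algorithm}

The pairs to be retested form a sparse set without any particular structure. The next lemma shows that they still fit on few ballots.

\begin{lemma}\label{lem:cover}
Let $j\ge1$ and $\theta=\kappa^{-4}2^{-j}$. Suppose that $F\subseteq A\times D$ contains at most $\theta|D|$ pairs for each entry of $A$. Then $F$ can be covered by
\begin{align*}
O\big(j2^{-j}|A||D|/\ell^2\big)+\tO\big(m^{\varepsilon/8}(|A|+|D|)/\ell\big)
\end{align*}
ballots.
\end{lemma}
\begin{proof}
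If $\ell\ge\ln^2m$, then $\kappa\ge\sqrt\ell$, so $|F|\le2^{-j}|A||D|/\ell^2$ and we use one ballot per pair. Assume that $\ell<\ln^2m$, and set
\begin{align*}
p=\lfloor\ell/2\rfloor,\qquad b=\max\left\{1,\min\left\{p,\left\lfloor\frac{\varepsilon\ln m}{8\ln(6/\theta)}\right\rfloor\right\}\right\}.
\end{align*}
Split $D$ into at most $\theta|D|/b+1$ nonempty blocks of at most $\lceil b/\theta\rceil$ entries. For each $c\in A$, split its partners within each block into as few \emph{chunks} of size at most $b$ as possible. Each $c$ has at most $2\theta|D|/b+1$ chunks.

There are at most $|D|m^{\varepsilon/8}$ different chunks. For $b=1$ this is clear. For $b>1$, a block has at most $(e\lceil b/\theta\rceil/b)^b\le(6/\theta)^b\le m^{\varepsilon/8}$ subsets of size at most $b$.

If a chunk belongs to $v$ entries of $A$, then the corresponding pairs fit on $\lceil v/p\rceil$ ballots. In total we use at most $|A|(2\theta|D|/b+1)/p+|D|m^{\varepsilon/8}$ ballots. This gives the claim, because $\ell<\ln^2m$, $\ell/b=O(\kappa\ln(1/\theta))$, and $\theta\kappa\ln(1/\theta)=O(j2^{-j})$.
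\end{proof}

\begin{lemma}\label{lem:search}
Fix a list $A_0$ of length $g$ and an integer $h$ with $1\le h\le g\le m$.
\begin{enumerate}
\item[(a)] If $A_0$ contains an $(r^*,h)$-isolated candidate for some $r^*\in[1/h,1]$, then with probability at least $3/4$, \textsc{Search}$(A_0,h)$ returns a pair $(c,r)$ such that $r>r^*/2$ and $c$ is $(r/4,h/16)$-isolated.
\item[(b)] On every run, it asks $O(gh^2\Lambda/\ell^2)+\tO\big((g/\ell+1)hm^{\varepsilon/8}\big)$ voters.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $u$ and $i$, and hence the parameters $r$ and $\delta$ of a possible call of \textsc{Filter}. An entry $c$ of $A_0$ that takes part in this call is \emph{misjudged} if it is $(r,h)$-isolated and gets deleted, or if it is not $(r/4,h/16)$-isolated and gets returned. We claim that each entry is misjudged with probability at most $\delta$.

Suppose that $c$ is $(r,h)$-isolated. Except with probability $e^{-a/3}\le\delta/2$, at most $2a$ entries of $D$ lie in $B(c,r)$. Fix such a list $D$. If $c$ is deleted in round $j$, then more than $\max\{4a,\theta_j|D|\}-2a\ge\theta_j|D|/2$ of its tests in that round err. By \Cref{lem:test} and Markov's inequality, this has probability at most $2\delta_j/\theta_j=\delta2^{-j}/2$. The sum over $j$ is at most $\delta/2$.

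Suppose that $c$ is not $(r/4,h/16)$-isolated. Except with probability $e^{-2a}\le\delta/2$, at least $8a$ entries of $D$ lie in $B(c,r/4)$. Fix $D$ and $8a$ such entries. If $c$ is returned, then at least $4a$ of them were removed from $D_c$ by erring tests. By Markov's inequality this has probability at most $2\sum_j\delta_j\le\delta/2$. The claim follows.

\textsc{Search} stops after call $(u,i)$ only if $|A_i|>2^{-i}g$, and the expected number of misjudged entries in this call is at most $g2^{-u}4^{-i}/16$. So the probability that it returns a pair $(c,r)$ in which $c$ is not $(r/4,h/16)$-isolated is at most $\sum_{u\ge0}\sum_{i\ge1}2^{-u-i}/16=1/8$. Further, one of the radii lies in $(r^*/2,r^*]$. The given isolated candidate is deleted at that radius with probability at most $\sum_{i\ge1}4^{-i}/16<1/8$. If it is not, then \textsc{Search} returns a pair with that radius or a larger one.

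(b) In call $(u,i)$ we have $|A|\le2^{1-i}g$, $|D|=O((u+i)h)$, and $1/r=2^{-u}h$. Each of $u$, $i$, and $j$ is $O(\ln m)$. The pairs of round~$1$ fit on $\lceil|A|/p\rceil\lceil|D|/p\rceil$ ballots, where $p=\lfloor\ell/2\rfloor$. If round $j+1$ takes place, then $|D_c|\le\theta_j|D|$ for all remaining $c$, so \Cref{lem:cover} applies. In round $j$ each ballot is given to $O((\Lambda+u+i+j)2^{-u}h)$ voters. Summing over the rounds, the call asks
\begin{align*}
O\big(2^{-u-i}(u+i)^2gh^2\Lambda/\ell^2\big)+\tO\big((g/\ell+1)hm^{\varepsilon/8}\big)
\end{align*}
voters. It remains to sum over $u$ and $i$.
\end{proof}

\subsection{Approximation Guarantees in Expectation}\label{sec:expectation}

Our main algorithm, \Cref{alg:main}, chooses at random among three options. A uniformly random candidate is good enough when $\sigma$ is small. If isolated candidates are rare, then the true winner stands out whenever it is on the shortlist. If they are common, then the shortlist is likely to contain one of them, and we try to elect a member of its ball.

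\begin{algorithm}[t]
\DontPrintSemicolon
$A_0\leftarrow$ a random list of length $h$\;
execute one of the following three options, each with probability $1/3$\;
\textbf{Option 1:} elect a uniformly random candidate\;
\textbf{Option 2:} $(c,r)\leftarrow\textsc{Search}(A_0,h)$; elect $c$\;
\textbf{Option 3:} $(c,r)\leftarrow\textsc{Search}(A_0,h/16)$; draw a random list of $h/512$ \emph{challengers}; run an $(r/4,m^{-4})$-test of $(c,d)$ for each challenger $d$; elect the first challenger declared close\;
if nobody has been elected, elect an arbitrary candidate\;
\caption{The shortlist algorithm; $h\le m$ is a multiple of $512$.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:expectation}
For sufficiently large $m$ and $n\ge m^{1+\varepsilon}$ there is an $\ell$-algorithm with expected ratio $\Omega(\min\{1,(x/\Lambda)^{1/3}\})$, and a non-adaptive one with expected ratio $\Omega(\min\{1,(x/\ln^2m)^{1/3}\})$.
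\end{theorem}
\begin{proof}
Let $H=(n\ell^2/\Lambda)^{1/3}=m(x/\Lambda)^{1/3}$. Since $n\ge \ell m^{\varepsilon}$, we have $H\ge\ell m^{\varepsilon/4}$. We run \Cref{alg:main} with the largest admissible $h\le\min\{m,\gamma H\}$, where $\gamma>0$ is a small constant. By \Cref{lem:search}, \textsc{Search} asks $O(\gamma^3n)+\tO(H^2m^{\varepsilon/8}/\ell)=O(\gamma^3n)+o(n)$ voters. The challengers need $\tO(H^2/\ell)=o(n)$ more. So for small $\gamma$ we never run out of voters. We show that the expected score is $\Omega(\sigma h/m)$.

If $\sigma<128/h$, then Option~1 suffices by \Cref{lem:ball}. Assume that $\sigma\ge128/h$. Let $w$ be a Minimax winner, and let $T$ be the set of $(\sigma/8,h/16)$-isolated candidates. Note that $w\in T$.

\emph{Case 1: $|T|\le m/h$.} The probability that exactly one entry of $A_0$ lies in $T$, and that this entry is $w$, is
\begin{align*}
\frac hm\left(1-\frac{|T|}{m}\right)^{h-1}\ge\frac{h}{em}.
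\end{align*}
For such a list we apply \Cref{lem:search} with $r^*=\sigma$. With probability at least $3/4$, Option~2 elects an entry of $A_0$ that is $(r/4,h/16)$-isolated for some $r>\sigma/2$. This entry lies in $T$, so it is $w$.

\emph{Case 2: $|T|>m/h$.} With probability at least $1-1/e$ the list $A_0$ meets $T$. Fix such a list and consider Option~3. Call a possible result $(c,r)$ of \textsc{Search} \emph{good} if $r>\sigma/16$ and $|B(c,r/4)|\le256m/h$, and let $\omega(c,r)$ be its probability. By \Cref{lem:search} with $r^*=\sigma/8\ge16/h$, the good pairs have total probability at least $3/4$. There are at most $m^2$ of them.

Fix a good pair and a candidate $d\in B(c,r/16)$. The probability that some challenger lies in $B(c,r/4)$ and the first such challenger is $d$ is at least
\begin{align*}
\frac{h}{512}\cdot\frac1m\cdot\left(1-\frac h{512}\cdot\frac{256}h\right)=\frac{h}{1024m}.
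\end{align*}
In this event $d$ is elected, provided that \textsc{Search} returns $(c,r)$ and no test of a challenger errs. The result of \textsc{Search} is independent of the challengers. So, given any list of challengers, this condition holds with probability at least $\omega(c,r)-m^{-3}$ by \Cref{lem:test}. By \Cref{lem:ball}, the scores in $B(c,r/16)$ sum to at least $\sigma/256$. Hence the expected score is at least
\begin{align*}
\sum_{(c,r)\text{ good}}\max\{0,\omega(c,r)-m^{-3}\}\cdot\frac{h}{1024m}\cdot\frac{\sigma}{256}\ge\left(\frac34-\frac1m\right)\frac{\sigma h}{2^{18}m}.
\end{align*}
This proves the first statement.

For the second statement we replace \textsc{Search}$(A_0,h')$, where $h'\in\{h,h/16\}$, by a single round. Let $a=\lceil6\ln m\rceil$ and draw a random list $D$ of length $ah'$. Let each pair in $A_0\times D$ be compared by $t=\lceil48h\ln m\rceil$ voters. Their answers provide an $(r,m^{-4})$-test for every $r\ge1/h$. Among the radii $r=2^u/h'\le1$ with $u\ge0$, take the largest one for which some $c\in A_0$ has at most $4a$ close entries in $D$, and return $(c,r)$.

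By \eqref{eq:chernoff} and a union bound, with probability $1-o(1)$ the following holds for all $c\in A_0$ and all these radii. No test errs; if $c$ is $(r,h')$-isolated, then at most $2a$ entries of $D$ lie in $B(c,r)$; and if $c$ is not $(r/4,h'/16)$-isolated, then at least $8a$ entries lie in $B(c,r/4)$. So part (a) of \Cref{lem:search} holds for this procedure too. We also let $t$ voters compare each challenger with each entry of $A_0$, so that no ballot depends on $(c,r)$. The above analysis applies unchanged. With $H=(n\ell^2/\ln^2m)^{1/3}\ge\ell m^{\varepsilon/4}$ and $h$ chosen as before, we ask $O((H/\ell)(H\ln m/\ell)h\ln m)=O(\gamma n)$ voters.
\end{proof}

\subsection{Approximation Guarantees with Constant Probability}\label{sec:probability}

\Cref{alg:main} may owe its expected score to rare successes. To succeed most of the time, we search among all candidates and then examine the ball that we find.

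\begin{theorem}\label{thm:probability}
For sufficiently large $m$ and $n\ge m^{2+\varepsilon}/\ell$ there is an $\ell$-algorithm that has ratio $\Omega(\min\{1,(x/\Lambda)^{1/2}\})$ with probability $2/3$.
\end{theorem}
\begin{proof}
Let $H=m(x/\Lambda)^{1/2}$, so that $n=mH^2\Lambda/\ell^2$ and $H\ge\ell m^{\varepsilon/4}$. Let $h=\min\{m,\lfloor\gamma H\rfloor\}$ for a small constant $\gamma>0$. The algorithm has three phases.
\begin{enumerate}
\item Run \textsc{Search}$(C,h)$.
\item If it returns $(c,r)$, run an $(r/4,m^{-4})$-test of $(c,d)$ for each $d\in C$, and let $X$ be the set of candidates declared close. Otherwise let $X=C$.
\item For each power of two $\rho\in[1/(4m),1]$, draw $\lceil\rho m\ln^2m\rceil$ independent uniform samples from $X$, and as many from $C$. Run $(\rho,m^{-4})$-tests of each sampled candidate against all other candidates. A candidate \emph{passes} if no other candidate is declared close to it. Elect a candidate that passes for the largest $\rho$, or an arbitrary one if none passes.
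\end{enumerate}
The first phase asks $O(\gamma^2n)+\tO(m^{1+\varepsilon/8}H/\ell)=O(\gamma^2n)+o(n)$ voters. The second asks $\tO(mh/\ell)$, and the third asks $\tO((\rho m/\ell+1)\cdot(m/\ell)/\rho)$ for each $\rho$. So the last two phases ask $\tO(m^2/\ell)=o(n)$ voters. They have $\tO(m^2)$ possible tests, so with probability $1-o(1)$ none of their tests errs.

Let $\beta$ be the larger of the average scores in $X$ and in $C$. By \Cref{lem:ball}, $\beta\ge1/m$. If $\sigma<1/h$, this gives $\beta\ge\sigma h/m$. Otherwise, by \Cref{lem:search}, with probability at least $3/4-o(1)$ we have $r>\sigma/2$, $B(c,r/16)\subseteq X\subseteq B(c,r/4)$, and $|X|\le16m/h$. Then \Cref{lem:ball} gives $\beta\ge\sigma h/(512m)$.

Consider the set with average score $\beta$. Its members with score at least $\beta/2$ contribute at least $\beta/2$ to this average. Their scores fall into $O(\ln m)$ intervals $[\rho,2\rho)$, where $\rho\ge\beta/4$ is a power of two. For one such $\rho$, a fraction $\Omega(\beta/(\rho\ln m))=\Omega(1/(\rho m\ln m))$ of the set has score at least $\rho$. With probability $1-o(1)$ one of these candidates is sampled for this $\rho$. If no test errs, it passes, and the elected candidate has score at least $\rho/4\ge\beta/16$. Altogether, the score is $\Omega(\sigma h/m)$ with probability at least $3/4-o(1)\geq 2/3$.
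\end{proof}

\section{Upper Bounds on the Approximation Ratio}\label{sec:upper}

We now show that the adaptive guarantees of \Cref{thm:expectation,thm:probability} cannot be improved by more than a constant factor. In this section every voter, together with her answer, also reports the ranking of her top $\lfloor m/5\rfloor$ candidates. Her ballot is still chosen before she reports anything.

\subsection{Elections with a Hidden Winner}

We insert additional candidates near the bottom of the cyclic profile. All but one of them are unanimously beaten by someone, and the exceptional one is the winner.

Fix an integer $R$ with $\ell m^{\varepsilon/4}\le R\le m/4$, and let $k=\lfloor m/(2R)\rfloor$, so that $m/4\le Rk\le m/2$. We arrange candidates $z_1,\ldots,z_{Rk}$ on a cycle and split it into consecutive \emph{segments} $Z_1,\ldots,Z_R$ of length $k$; all indices are cyclic. The members of $Z_i$ have \emph{label} $i$, and the last one, $z_{ik}$, is the \emph{anchor} of $Z_i$. The remaining candidates form the set $Y$ of \emph{outsiders}, and $|Y|\ge m/2$.

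Under the distribution $\prob_0$, each outsider $y$ gets an independent uniform label $\lambda(y)\in\{1,\ldots,R\}$. For $w\in Y$, the distribution $\prob_w$ is the same, except that $w$ gets no label. Given the labels, the voters are generated independently as follows.
\begin{enumerate}
\item The voter draws a uniform starting point $j$ and orders the cycle as $z_j\succ z_{j+1}\succ\dots\succ z_{j-1}$. Her \emph{type} is the index $i$ with $z_j\in Z_{i+1}$. The order has the form $\mathit{Head}\succ Z_i\succ\mathit{Rest}$, where $\mathit{Rest}$ is the part of $Z_{i+1}$ before $z_j$.
\item She draws a fair bit $\xi$. Each outsider with label $i$ gets the bit $\xi$, and every other outsider gets an independent fair bit. Let $Y_0$ and $Y_1$ be the sets of outsiders with bits $0$ and $1$. Both sets are sorted by an independent uniformly random order $\pi$ of $Y$.
\item Her ranking is
\begin{align*}
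\mathit{Head}\succ Y_1\succ Z_i\succ Y_0\succ\mathit{Rest}&\qquad\text{if }\xi=0,\\
\mathit{Head}\succ Z_i\succ Y_1\succ Y_0\succ\mathit{Rest}&\qquad\text{if }\xi=1.
\end{align*}
\end{enumerate}

\begin{lemma}\label{lem:scores}
Let $n\ge m^{1+\varepsilon}$. Under $\prob_w$, with probability at least $1-1/m$, each candidate $c\ne w$ satisfies $s(c)\le(64R/m)\,\sigma$.
\end{lemma}
\begin{proof}
Each voter ranks an outsider with label $i$ below the anchor of $Z_i$. For voters of type $i$ this holds because the outsider has the bit $\xi$. For other voters the anchor lies in $\mathit{Head}$. So all outsiders other than $w$ have score zero.

A voter prefers $z_j$ to $z_{j-1}$ only if she starts at $j$, which has probability at most $4/m$. She prefers $w$ to a given member of $Z_i$ if she has type $i$, $\xi=0$, and $w\in Y_1$, which has probability $1/(4R)$. She prefers $w$ to another outsider $y$ if $w\in Y_1$ and $w$ precedes $y$ in $\pi$, which has probability $1/4$. By \eqref{eq:chernoff}, except with probability $2m\exp(-\Omega(m^\varepsilon))$, we have $s(z_j)\le8/m$ for all $j$, and $s(w)\ge1/(8R)$.
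\end{proof}

\subsection{The Probability of Finding the Hidden Winner}

Let $L=\max\{1,\lfloor\log_4(\ell/(8\ln m))\rfloor\}$. Note that $L=\Theta(\Lambda)$ and $4^L\le2\ell$.

\begin{lemma}\label{lem:find}
Every $\ell$-algorithm satisfies
\begin{align*}
\sum_{y\in Y}\prob_y(\out=y)\le3+\frac{32n\ell^2}{LR^2}.
\end{align*}
If it uses uniform ballots and $R^2\ge4n\ell^2/m$, then the sum is at most $3$.
\end{lemma}
\begin{proof}
We start with the first statement. By averaging, we may assume that the algorithm is deterministic and asks all voters. Given the labels, the voters are independent and identically distributed, so their identities do not matter. Let $S_t$ be the ballot of step $t$.

We give the algorithm more information. The voter of step $t$ reports her starting point, the order $\pi$, and the bits of the outsiders in $S_t$. If she has type $i$ and $S_t$ meets $Z_i$, she also reports $\xi$. This report determines her ranking of $S_t$. It also determines $\mathit{Head}$, which has at least $(R-2)k\ge m/5$ members.

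\medskip\noindent\emph{Likelihood ratios.}
Fix $y\in Y$, and let $\mathcal F_t$ consist of the first $t$ reports and the labels of all outsiders other than $y$. Step $t$ is a \emph{trial} of the pair $(y,i)$ if $y\in S_t$, the voter has type $i$, and $S_t\setminus\{y\}$ contains a candidate with label $i$. In a trial, $\mathcal F_t$ determines $\xi$. The trial \emph{succeeds} if the bit of $y$ equals $\xi$. Let $W_{y,i}(t)=2^N$ if the pair had $N$ trials up to step $t$ and all of them succeeded, and let $W_{y,i}(t)=0$ otherwise.

Compare the case in which $y$ has label $i$ with the case in which it has no label. In a step that is not a trial of $(y,i)$, the report has the same distribution in both cases. Indeed, the bit of $y$ is either not reported, or it is fair and independent of the rest of the report. In a trial, the likelihood ratio is $2$ for a success and $0$ for a failure. Therefore, for each function $f$ of $\mathcal F_t$,
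\begin{align}\label{eq:measure}
\expected_0\big(f\cdot[\lambda(y)=i]\big)=\frac1R\,\expected_y\big(f\cdot W_{y,i}(t)\big).
\end{align}

A pair is \emph{open} as long as it has had fewer than $L$ trials, and \emph{closed} afterwards. Let $U_{y,i}$ be the process $W_{y,i}$ frozen when the pair closes. Define
\begin{align*}
\Gamma_y(t)=\frac1R\sum_{i\colon(y,i)\text{ open}}U_{y,i}(t),\qquad
\Phi_y(t)=\frac1R\sum_{i\colon(y,i)\text{ closed}}U_{y,i}(t).
\end{align*}
Summing \eqref{eq:measure} over $i$ for $f=[\out=y]$ gives $\prob_0(\out=y)\ge\expected_y([\out=y]\,\Gamma_y(n))$. Hence
\begin{align}\label{eq:split}
\prob_y(\out=y)\le2\,\prob_0(\out=y)+\prob_y\big(\Gamma_y(n)<1/2\big).
\end{align}
The first terms on the right sum to at most $2$ over $y\in Y$. It remains to bound the second ones.

\medskip\noindent\emph{Lowering $\Gamma_y$ requires closing pairs.}
Let $\tau_y$ be the first $t$ with $\Gamma_y(t)<1/2$, or $n$ if there is none. Under $\prob_y$, each trial of an open pair changes $U_{y,i}$ by $\pm U_{y,i}$ with a fair sign. For each pair, the squares of these changes sum to at most $4^L$. The sum $\sum_iU_{y,i}=R(\Gamma_y+\Phi_y)$ starts at $R$. By \eqref{eq:azuma}, it ever drops to $3R/4$ with probability at most $\exp(-R/(32\cdot4^L))\le\exp(-m^{\varepsilon/4}/64)\le1/m$. If it does not, then $\Gamma_y(n)<1/2$ implies $\Phi_y(\tau_y)\ge1/4$. Thus
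\begin{align}\label{eq:phi}
\prob_y\big(\Gamma_y(n)<1/2\big)\le\frac1m+4\,\expected_y\big(\Phi_y(\tau_y)\big).
\end{align}
Now apply \eqref{eq:measure} with $f=[t\le\tau_y\text{ and }(y,i)\text{ closes in step }t]$, and sum over $t$ and $i$. This yields
\begin{align}\label{eq:close}
\expected_y\big(\Phi_y(\tau_y)\big)=\prob_0\big((y,\lambda(y))\text{ closes by step }\tau_y\big).
\end{align}

\medskip\noindent\emph{Counting trials.}
In the event in \eqref{eq:close}, there are $L$ steps $t\le\tau_y$ that are trials of $(y,\lambda(y))$ and begin with this pair open. We bound the probability under $\prob_0$ that step $t$ is such a step. The event $t\le\tau_y$ is determined by $\mathcal F_{t-1}$, and it implies $\Gamma_y(t-1)\ge1/2$. On this event, \eqref{eq:measure} shows that each open pair $(y,i)$ satisfies
\begin{align*}
\prob_0\big(\lambda(y)=i\mid\mathcal F_{t-1}\big)=\frac{W_{y,i}(t-1)}{\sum_{i'}W_{y,i'}(t-1)}\le\frac{2\,U_{y,i}(t-1)}{R}.
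\end{align*}
A trial of $(y,i)$ requires that $y\in S_t$ and that $i$ is the label of another member of $S_t$; both conditions are determined by $\mathcal F_{t-1}$. It also requires that the voter has type $i$, which independently has probability $1/R$. Let $I_t$ be the set of labels of the members of $S_t$. Summing over $t$ and $y$, we get
\begin{align}\label{eq:count}
L\sum_{y\in Y}\expected_y\big(\Phi_y(\tau_y)\big)\le\frac2{R^2}\sum_{t=1}^n\expected_0(M_t),
\quad\text{where}\quad M_t=\sum_{y\in S_t\cap Y}\ \sum_{i\in I_t}U_{y,i}(t-1).
\end{align}

\medskip\noindent\emph{No ballot is much better than average.}
We claim that $\expected_0(M_t)\le4\ell^2$. For $L=1$ this holds because $U_{y,i}\le2$. Let $L\ge2$, so that $4^L\le\ell/(8\ln m)$. Condition on all labels, and fix nonempty sets $S\subseteq Y$ and $I\subseteq\{1,\ldots,R\}$ of size at most $\ell$. Consider the sum of $U_{y,i}$ over the pairs $(y,i)\in S\times I$ with $i\ne\lambda(y)$. In a trial of such a pair, the bit of $y$ is a fresh fair coin. So, if in each step we expose the type and $\xi$ first, and then the other bits one at a time, \eqref{eq:azuma} applies with $Q=\ell^24^L$. The sum starts at no more than $\ell^2$, and it ever exceeds $2\ell^2$ with probability at most $\exp(-\ell^2/(2\cdot4^L))\le m^{-4\ell}$.

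There are at most $m^{2\ell}$ choices of $S$ and $I$. So, except with probability $m^{-2\ell}$, none of these sums ever exceeds $2\ell^2$. The pairs with $i=\lambda(y)$ add at most $\ell2^L\le\ell^2$ to $M_t$. Since always $M_t\le\ell^22^L\le\ell^3$, we obtain $\expected_0(M_t)\le3\ell^2+\ell^3m^{-2\ell}\le4\ell^2$. Together with \eqref{eq:split}, \eqref{eq:phi}, and \eqref{eq:count}, this proves the first statement.

\medskip\noindent\emph{Uniform ballots.}
Inequality \eqref{eq:split} holds for each fixed choice of the ballots and of the algorithm's coins, so it also holds on average. A pair without trials contributes $1/R$ to $\Gamma_y$. Hence $\Gamma_y(n)<1/2$ requires more than $R/2$ trials involving $y$. Given the labels, each step is such a trial independently, with probability at most $(\ell/m)(\ell/R)$. The expected number of these trials is at most $n\ell^2/(mR)\le R/4$. By \eqref{eq:chernoff}, $\prob_y(\Gamma_y(n)<1/2)\le e^{-R/12}\le1/m$, and the second statement follows.
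\end{proof}

\begin{theorem}\label{thm:impossibility}
Let $m$ be sufficiently large and $n\ge m^{1+\varepsilon}$. The following bounds hold even if each voter reports her top $\lfloor m/5\rfloor$ candidates together with her answer.
\begin{enumerate}
\item[(a)] If an $\ell$-algorithm has expected ratio $\alpha$, then $\alpha=O((x/\Lambda)^{1/3})$.
\item[(b)] If an $\ell$-algorithm has ratio $\alpha$ with probability $2/3$, then $\alpha=O((x/\Lambda)^{1/2})$.
\item[(c)] If an $\ell$-algorithm that uses uniform ballots has expected ratio $\alpha$, then $\alpha=O(x^{1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the three parts we take, respectively,
\begin{align*}
R=\big\lceil m(x/\Lambda)^{1/3}\big\rceil,\qquad R=\big\lceil Km(x/\Lambda)^{1/2}\big\rceil,\qquad R=\big\lceil2mx^{1/2}\big\rceil,
\end{align*}
where $K\ge1$ is a large constant. In each case $n\ge m^{1+\varepsilon}$ gives $R\ge\ell m^{\varepsilon/4}$, and we have to show that $\alpha=O(R/m)$. This is trivial if $R>m/4$. Otherwise, choose $w\in Y$ uniformly at random and draw an election from $\prob_w$. By \Cref{lem:scores},
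\begin{align*}
\expected\big(s(\out)/\sigma\big)\le\prob(\out=w)+\frac1m+\frac{64R}m.
\end{align*}
In parts (a) and (c) the left-hand side is at least $\alpha$. By \Cref{lem:find} and $|Y|\ge m/2$,
\begin{align}\label{eq:final}
\prob(\out=w)\le\frac6m+\frac{64n\ell^2}{mLR^2}.
\end{align}
In part (a) we have $n\ell^2\le\Lambda R^3$, so this is $O(R/m)$. In part (c) the second statement of \Cref{lem:find} gives $\prob(\out=w)\le6/m$.

In part (b) the bound \eqref{eq:final} is at most $6/m+64\Lambda/(LK^2)$, which is below $1/2$ for large $K$. If $\alpha>64R/m$, then by \Cref{lem:scores} the algorithm achieves the ratio $\alpha$ with probability at most $1/2+1/m<2/3$, a contradiction.
\end{proof}

\section{Conclusion}

We determined, up to constant factors, how well Minimax can be approximated when each voter ranks $\ell$ candidates of our choice. Until it becomes constant, the best expected ratio grows as the cube root of the number of voters (for $n\ge m^{1+\varepsilon}$). The best ratio that holds with probability $2/3$ grows as the square root (for $n\ge m^{2+\varepsilon}/\ell$). For the worst-case expected ratio, giving the voters a common random shortlist can gain a polynomial factor over independent random ballots. Adaptivity gains at most a further factor of $O(\ln^{2/3}m)$, and adding truncated ballots of length $\lfloor m/5\rfloor$ gains at most a constant factor.

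We have not shown that the bound $O(x^{1/2})$ for uniform ballots can be attained, and we leave open the optimal ratios for electorates smaller than those in our theorems. Our constants are not optimized. It would be useful to know from which number of candidates on a shortlist pays off for realistic preferences.

\end{document}
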